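# Optimal Detection of Informative Orders in Large Scale Multiple Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple testing procedures that exploit a ranking of the hypotheses can lose power when the ranking is uninformative, and it has been recommended to test the ranking first. We determine how informative a ranking must be for such a test to succeed. In the two-group model with monotone prior null probabilities and a decreasing alternative density, we measure informativeness by the total squared Hellinger distance of the $m$ $p$-values from their pooled distribution. The minimax separation rate is exactly of order
$$(\log m)^{3/4}(\log\log m)^{1/4}(\log\log\log m)^{1/2},$$
without any smoothness, boundedness or sparsity assumption. It is attained by a distribution-free rank test that takes $O(m\log m)$ operations. The same rate governs testing the global null, while order $\log m$ is necessary if the alternative density may vary. Under an identifiability condition, a ranking too weak to be detected is also of little use to the optimal rejection rule.

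**Keywords:** False discovery rate, Hellinger distance, Independence testing, Minimax separation rate, Rank test, Shape constraint.

## 1 Introduction

Classical procedures for controlling the false discovery rate (FDR) treat all hypotheses alike [3]. In many studies, however, the investigator can rank the hypotheses before seeing the data, for example by their $p$-values in an earlier experiment. A number of methods convert such auxiliary information into power [15, 18, 19].

Cao, Chen and Zhang [7] model a ranked list by letting the prior null probability increase along the list, with a common decreasing density for the non-null $p$-values. They estimate both components by isotonic regression and threshold the resulting local FDR. They report that this can be less powerful than ignoring the ranking when the ranking is weak, and they advise first testing whether it is informative, for instance as in [14]. In a related model, Deb et al. [11] propose distance covariance for this purpose.

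This advice raises a question that, to our knowledge, has not been studied. How weak can an informative order be and still be detected? Tests based on rank correlations can miss an order that identifies every signal (Example 1), so the choice of test matters.

We make three contributions. (i) We construct a rank test that detects every order whose informativeness exceeds a constant multiple of
$$\rho_m=(\log m)^{3/4}(\log\log m)^{1/4}(\log\log\log m)^{1/2}.$$
(ii) We prove that no test improves on $\rho_m$, so all three exponents are exact. (iii) We bound the value of an undetectable order for FDR control, and we show that the common alternative density is what brings the rate below $\log m$.

The closest work on the testing problem is that of Zhao, Cai and Li [21], who detect latent dependence between two sequences of tests by scanning $2\times2$ tables. They calibrate sparsity and dependence as powers of $m$ and find the detection boundary at the level of exponents; see also [1]. Such calibrations do not resolve logarithmic factors. Minimax rates for independence testing under smoothness are given in [5].

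For shape constraints, Wei, Wainwright and Guntuboyina [20] obtain exact rates over convex cones in Gaussian noise, including the squared separation rate $\sqrt{\log m}$ for one monotone sequence. Our alternative is a product of two monotone functions. It is not convex, and its rate is neither the sum nor the product of two such rates.

Our analysis also draws on submatrix detection [6]. We use the truncated chi-square statistic of [9], and we take from Chhor and Knight [8, 17] the idea of scanning it over one side of a matrix. Their rates concern a single elevated submatrix of given shape, and the powers $3/4$ and $1/2$ can be anticipated by maximizing over that shape. The problem arising here has arbitrary nonnegative rank-one means observed on a triangle. Its least favorable signals consist of many blocks of different sizes, which produces the remaining factor.

Section 2 states the main results and Section 3 constructs the test. Section 4 gives two extensions and Section 5 concludes. Proofs are in the Appendix.

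## 2 Testing the informativeness of an order

### 2.1 The testing problem

As in [7], the $p$-values $x_1,\dots,x_m$ are independent, and $x_i$ has density
$$f^i=\pi_{0i}f_0+(1-\pi_{0i})f_1,\qquad 0\le\pi_{01}\le\dots\le\pi_{0m}\le1. \tag{1}$$
Here $f_0\equiv1$ and $f_1$ is any nonincreasing density on $[0,1]$. Write $\bar f=m^{-1}\sum_if^i$ and $H^2(f,g)=\frac12\int(\sqrt f-\sqrt g)^2$. We measure the informativeness of the order by
$$\Delta=\sum_{i=1}^mH^2(f^i,\bar f).$$
Thus $\Delta=0$ exactly when the $p$-values are identically distributed. By convexity of $H^2$ and the triangle inequality,
$$\Delta/4\le\inf_f\sum_iH^2(f^i,f)\le\Delta. \tag{2}$$
Someone who knows both $\prod_if^i$ and $\bar f^{\otimes m}$ can distinguish them consistently if and only if $\Delta\to\infty$. The rate below is therefore a price for not knowing the distributions.

### 2.2 The optimal rate

**Theorem 1.** *For every $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ such that the following holds for all large $m$, uniformly over model (1). The rank test of Algorithm 1 rejects with probability at most $\epsilon$ if $\Delta=0$, and with probability at least $1-\epsilon$ if $\Delta\ge C_\epsilon\rho_m$.*

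Let $P_0$ denote the global null, under which all $p$-values are uniform.

**Theorem 2.** *For every $\epsilon\in(0,1)$ there is a constant $c_\epsilon>0$ such that, for all large $m$, every test $\varphi$ satisfies*
$$P_0(\varphi=1)+\sup P(\varphi=0)\ge1-\epsilon,$$
*where the supremum is over the members of model (1) with $\Delta\ge c_\epsilon\rho_m$.*

**Remark 2.1.** The proof of Theorem 1 uses only that $f_1/f_0$ is nonincreasing, so the null density may be unknown. Theorem 2 allows the test to use $f_0\equiv1$. Hence neither knowing the null nor using more than the ranks improves the rate.

### 2.3 Orders that escape detection

Consider the rule that rejects the $i$th hypothesis when $x_i\le c_i$. The optimal rule of [7] has this form. Let EFP be its expected number of false rejections and ER its expected total number of rejections, so that its marginal FDR is $\mathrm{EFP}/\mathrm{ER}$. A tilde denotes the same quantities for the order-blind rule that assigns $c_1,\dots,c_m$ to the hypotheses in uniformly random order. We use the identifiability condition of [7].

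**Proposition 1.** *Suppose $f_1=0$ on $[a_0,1]$ for some $a_0<1$. For any thresholds,*
$$\big|\mathrm{ER}^{1/2}-\widetilde{\mathrm{ER}}^{1/2}\big|\le\sqrt{2\Delta},\qquad \big|\mathrm{EFP}^{1/2}-\widetilde{\mathrm{EFP}}^{1/2}\big|\le\sqrt{2\Delta/(1-a_0)}.$$

Fix $a_0$ and suppose that the optimal rule has $\mathrm{ER}/\rho_m\to\infty$. If $\Delta\ge C_\epsilon\rho_m$, our test detects the order. Otherwise an order-blind rule matches the optimal marginal FDR up to $O(\sqrt{\rho_m/\mathrm{ER}})$, and the expected number of true discoveries up to $O(\sqrt{\rho_m\mathrm{ER}})$. Standard rank correlations offer no such protection.

**Example 1.** Let $\pi_{0i}=0$ for $i\le k=\lfloor m^{0.4}\rfloor$ and $\pi_{0i}=1$ otherwise, and let $f_1$ be uniform on $[0,1/2]$. The order identifies all $k$ signals, and $\Delta\asymp k$. Yet the data arise from a null sample by changing $k$ values. This moves Spearman's and Kendall's correlations between $i$ and $x_i$ by $O(k/m)=o(m^{-1/2})$. The power of the corresponding tests therefore tends to their level.

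## 3 A multiscale rank test

Throughout, put
$$d=\lfloor\log_2m\rfloor,\quad L=\log d,\quad\omega=\log L,\quad \lambda=d^{-1/4}L^{1/4}\omega^{-1/2},\quad\rho=\lambda d\omega.$$
Then $\rho\asymp\rho_m$ and $\lambda\rho=\sqrt{dL}$.

### 3.1 Reduction to one corner

Let $\bar\pi$ be the mean of the $\pi_{0i}$ and $\bar F$ the distribution function of $\bar f$. The variables $U_i=\bar F(x_i)$ have the same ranks $R_i$ as the $x_i$. The density of $U_i$ is $1+A_iG$, where
$$A_i=\bar\pi-\pi_{0i},\qquad G=\{(f_1-f_0)/\bar f\}\circ\bar F^{-1}.$$
If $\bar\pi\in\{0,1\}$, take $G=0$. Both $A$ and $G$ are bounded and nonincreasing, and both have mean zero.

Put $\Lambda(z)=\min(z,z^2)$. Since $(\sqrt{1+z}-1)^2\le\Lambda(|z|)$, we have $2\Delta\le\sum_i\int\Lambda(|A_iG|)$. This sum has four parts, according to the signs of $A_i$ and $G$.

Reversing the list replaces $A_i$ by $-A_{m+1-i}$. Reversing the ranks replaces $G(x)$ by $-G(1-x)$. Each reversal also changes the sign in front of the product. So in each of the four *orientations* of the data, the densities are $1+\sigma A_iG$, with $A$ and $G$ as above and $\sigma=(-1)^{\text{number of reversals}}$. In at least one orientation,
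$$\mathcal E:=\sum_i\int_0^1\Lambda(A_i^+G^+)\ge\Delta/2. \tag{3}$$

### 3.2 A Gaussian problem on a triangle

Passing to dyadic scales will lead to the following problem. Let $N\le d$ and $\mathcal T=\{(u,v):1\le u\le v\le N\}$. We observe $Y=\mu+Z$ on $\mathcal T$, where $Z$ is standard normal and $\mu_{uv}=a_ub_v$ with $a_u,b_v\ge0$.

Let $h(y)=(y-4\sqrt\omega)_+^2$ and $\nu=Eh(Z_{11})$. For $t\ge1$, let $K_t$ be the set of arrays $Y$ for which none of the following occurs.

**(G1)** Cut each row $u$ into the windows $\{v:2^s\le v-u+1<2^{s+1}\}$, $s\ge0$. The sum of $|W|^{-1}(\sum_WY)^2$ over the nonempty windows $W$ exceeds their number by more than $t\sqrt{dL}$. Alternatively, the same happens when the columns are cut in this way.

**(G2)** For some $1\le s\le\lceil2\lambda d\rceil$, a submatrix contained in $\mathcal T$ with at most $s$ rows and $s$ columns has operator norm above $4\sqrt{sL}$.

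**(G3)** For some integer $0\le s\le\log_2(4d)$, we have $\sum_{v-u<2^s}Y_{uv}>\sqrt{d2^sL}$.

**(G4)** For some intervals $I,J$ with $\max I=\min J$ and $\ell:=|I|+|J|\ge\sqrt d/L^5$, and some $w\in\mathcal W$,
$$\sum_{v\in J}h\Big(\sum_{u\in I}w_uY_{uv}\Big)>|J|\nu+\lambda\ell.$$
Alternatively, the same happens with rows and columns interchanged. Here $\kappa=\lceil L^5\ell/\sqrt d\rceil$, and $\mathcal W$ is a fixed $1/2$-net of the nonnegative unit vectors on $I$ with at most $\kappa$ nonzero entries. By the volume bound we may take $|\mathcal W|\le(5d)^\kappa$.

Each statistic is convex in $Y$, so $K_t$ is convex.

**Proposition 2.** *Fix $t\ge1$. As $d\to\infty$, $P(Z\notin K_t)\le8/t^2+o(1)$. Moreover, $P(\mu+Z\in K_t)\le4/t^2+o(1)$ uniformly over $\|\mu\|^2\ge24000\,t\rho$.*

**Remark 3.1.** Informally, a signal spread over a fraction $\lambda$ of the coordinates is found by (G1) when $\lambda\|\mu\|^2\gtrsim\sqrt{dL}$. The factor $L$ counts the window lengths. A more concentrated signal is found by (G4) when $\|\mu\|^2\gtrsim\lambda d\omega$. Balancing these two conditions gives $\rho$.

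### 3.3 The test

Let $k_u=2^u$ for $0\le u<d$, and $k_d=m$. Then $2\le k_{u+1}/k_u<4$. For a *cell* $(u,v)$ with $0\le u,v<d$, define
$$n_{uv}=k_uk_v/m,\qquad D_{uv}=\sigma\big(\#\{i\le k_u:R_i\le k_v\}-n_{uv}\big).$$
Let $q=\lceil24\log_2d\rceil$. The *bulk* consists of the cells with $u+v\ge d+q$. We identify it with $\mathcal T$, for $N=d-q-1$, through $(u,v)\mapsto(d-u,v-q)$.

The vectors
$$\psi_u(i)=\gamma_u\Big(\frac{\mathbf 1\{i\le k_u\}}{k_u}-\frac{\mathbf 1\{i\le k_{u+1}\}}{k_{u+1}}\Big),\qquad\gamma_u=\Big(\frac1{k_u}-\frac1{k_{u+1}}\Big)^{-1/2},$$
are orthonormal and each sums to zero. Also $k_u\le\gamma_u^2\le2k_u$ and $|\psi_u|\le\sqrt{2/k_u}$. On the bulk, set
$$Y_{uv}=\sigma\sqrt m\sum_i\psi_u(i)\psi_v(R_i).$$

Cells with small expected counts are handled by staircase counts. For $0\le j\le q$ and $i\le2^{d-3q}$, put $r_j(i)=\min\{2^{d-3q},2^{d+j+1-\lceil\log_2i\rceil}\}$, and let
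$$N_j=\#\{i\le2^{d-3q}:R_i\le r_j(i)\},\qquad M_j=\sum_ir_j(i)/m\le d2^j.$$

**Algorithm 1.** Set $t=8/\sqrt\epsilon$. Declare the order informative if, in any of the four orientations, one of the following holds.

1. $D_{uv}>L\sqrt{n_{uv}}+L^2$ for some cell.
2. $\sigma(N_j-M_j)>2^{j/2}d^{0.6}$ for some $j$.
3. $Y\notin K_t$.

After sorting, all statistics are functions of $O(d^2)$ counts. The searches in (G2) and (G4) take $\exp\{O(d^{3/4}L^{5/4})\}=m^{o(1)}$ steps, so the total cost is $O(m\log m)$. When $\Delta=0$ the ranks form a uniform permutation, so the test can also be calibrated exactly.

## 4 Two extensions

### 4.1 Testing the global null

Let $\Delta_0=\sum_iH^2(f^i,f_0)$.

**Corollary 1.** *In model (1), the minimax separation rate in $\Delta_0$ for testing $P_0$ is of order $\rho_m$.*

The lower bound follows from Theorem 2 and (2). For the upper bound, append $m$ independent uniform variables to the bottom of the list and apply Algorithm 1. The extended list obeys (1) and is identically distributed under $P_0$. By the triangle inequality, its informativeness is at least $\Delta_0/2$.

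### 4.2 Varying alternative distributions

Suppose now that $f_1$ in (1) may be replaced by nonincreasing densities $f_{1i}$, with the $x_i$ stochastically increasing in $i$.

**Proposition 3.** *In this larger model, Theorem 2 holds with $\log m$ in place of $\rho_m$.*

A common alternative density therefore makes the order strictly easier to detect.

## 5 Summary and discussions

We have found the exact order of informativeness at which a ranking becomes detectable in the ordered two-group model, together with a rank test that attains it.

The results concern rates. The constants in Algorithm 1 were chosen for the proof and would need calibration in practice, and we report no numerical study. We have not analyzed the FDR of a procedure selected by the outcome of the test. The least favorable models are sparse, so the rate may be smaller when the $\pi_{0i}$ are bounded away from zero and one, as in the estimation theory of [7]. It remains open whether the likelihood ratio test based on their doubly isotonic estimator attains $\rho_m$.

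## Appendix

The letters $c,C$ denote positive absolute constants. Inequalities are asserted for large $m$, and $o(1)$ and $O_P$ terms are uniform over the model. We use five published facts.

- **(F1)** [4] If $X_i\in\mathbb R^p$ are independent and centered, and their sum has invertible covariance $\Sigma$, then on convex sets the law of the sum differs from $N(0,\Sigma)$ by at most $Cp^{1/4}\sum_iE\|\Sigma^{-1/2}X_i\|^3$.
- **(F2)** [2] The points within distance $\delta$ of the boundary of a convex set in $\mathbb R^p$ have standard Gaussian measure at most $Cp^{1/4}\delta$.
- **(F3)** [13, with Bernstein's inequality] A hypergeometric variable with mean $n$ deviates from $n$ by more than $x$ with probability at most $2\exp\{-x^2/(2n+x)\}$.
- **(F4)** [12] For a uniform permutation $R$, $\mathrm{Var}\sum_ic_{i,R_i}\le(m-1)^{-1}\sum_{i,r}c_{ir}^2$.
- **(F5)** [10] A standard Gaussian $s\times s$ matrix has operator norm above $2\sqrt s+x$ with probability at most $e^{-x^2/2}$.

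### A.1 Technical lemmas

Fix an orientation. Let $y_v=k_v/m$ and $\Gamma(y)=\int_0^yG$, and put
$$\bar A_u=k_u^{-1}\sum_{i\le k_u}A_i,\quad\bar G_v=\Gamma(y_v)/y_v,\quad z_{uv}=\bar A_u\bar G_v,\quad e_{uv}=n_{uv}\Lambda(z_{uv}).$$
The sequences $\bar A_u$ and $\bar G_v$ are nonincreasing and vanish at index $d$. Since $|A_iG|\le2+\sigma A_iG$,
$$\int_0^1|A_iG|\le2,\qquad\sum_i\int_0^y|A_iG|\le2my. \tag{4}$$

**Lemma 1.** *Let $g$ be bounded and nonincreasing on $[0,1]$ with $\int g=0$. Let $w\ge0$ be bounded, nonincreasing and zero on $(y,1]$. Then $\int wg^-\le y\int wg^+$.*

*Proof.* Let $g$ change sign at $x_0$. Since $g^-$ is nondecreasing,
$$\int wg^-\le w(x_0)\int_0^yg^-\le w(x_0)\,y\int_0^1g^+\le y\int wg^+.\qquad\square$$

The lemma applies to $A$, viewed as a step function. For $u<d$ it gives $\sum_{i\le k_u}A_i^+\le2k_u\bar A_u$. Also $A_i\le\bar A_u$ for $i>k_u$, and all partial sums of $A$ are nonnegative. The same reasoning applies to $G$. Hence, for $u,v<d$, $k\ge k_u$ and $y\ge y_v$,
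$$\sum_{i\le k}|A_i|\le4k\bar A_u,\qquad\int_0^y|G|\le4y\bar G_v. \tag{5}$$

The count $\#\{i:U_i\le y\}$ has mean $my$ and variance at most $my$. By Chebyshev's inequality, the order statistics satisfy
$$P(|mU_{(r)}/r-1|>\eta)\le3/(\eta^2r)\qquad(r\le m/2,\ 0<\eta\le1/2). \tag{6}$$

The next lemma replaces ranks by the independent variables $U_i$. Define
$$D^\circ_{uv}=\sigma\sum_ic_i\mathbf 1\{U_i\le y_v\},\qquad c_i=\mathbf 1\{i\le k_u\}-k_u/m.$$

**Lemma 2.** *Fix a cell and omit its subscripts. Then $ED^\circ=nz$ and $\mathrm{Var}\,D^\circ\le Cn(1+z)$. For $0<\eta\le1/2$, outside an event of probability $3/(\eta^2k_v)$,*
$$|D-D^\circ|\le\eta nz+\xi,\qquad\text{where }E\xi^2\le C\eta n(1+z).$$

*Proof.* Let $X(y)=\sigma\sum_ic_i\mathbf 1\{U_i\le y\}$. Then $D=X(U_{(k_v)})$, $D^\circ=X(y_v)$ and $EX(y)=k_u\bar A_u\Gamma(y)$. We have $\sum_ic_i^2\le k_u$, and (5) gives $\sum_ic_i^2|A_i|\le6k_u\bar A_u$. Since $P(U_i\le y_v)\le y_v(1+|A_i|\bar G_v)$, the variance bound follows.

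Let $V=\{y:|y-y_v|\le\eta y_v\}$. The function $\Gamma$ is concave and vanishes at $0$ and $1$, and $y_v\le1/2$. Hence $|\Gamma(y)-\Gamma(y_v)|\le\eta\Gamma(y_v)$ on $V$. It follows that $|EX(y)-EX(y_v)|\le\eta nz$ on $V$, and that $P(U_i\in V)\le2\eta y_v(1+|A_i|\bar G_v)$.

Let $\xi$ be the supremum over $V$ of the absolute centered increment $X(y)-X(y_v)$. Symmetrize and condition on the $U_i$. On either side of $y_v$, the increments are then partial sums of independent signed terms. Doob's inequality gives
$$E\xi^2\le C\sum_ic_i^2P(U_i\in V)\le C\eta n(1+z).$$
Finally, (6) bounds $P(U_{(k_v)}\notin V)$. $\square$

Put $\phi_v(x)=\sqrt m\,\psi_v(\lceil mx\rceil)$. These functions are orthonormal with mean zero. Define $\mu_{uv}=a_ub_v$, where
$$a_u=\sum_i\psi_u(i)A_i=\gamma_u(\bar A_u-\bar A_{u+1})\ge0,\qquad b_v=\int\phi_vG=m^{-1/2}\gamma_v(\bar G_v-\bar G_{v+1})\ge0.$$

**Lemma 3.** *On the bulk, $\sum e_{uv}\le C\|\mu\|^2$. If $e_{uv}\le L^5$ for every cell, then*
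$$\sup_{K\ \mathrm{convex}}|P(Y\in K)-P(\mu+Z\in K)|=o(1).$$

*Proof.* Summing the differences that define $a$ and $b$ gives
$$\sqrt{n_{uv}}\,z_{uv}\le\sum_{u'\ge u,\ v'\ge v}2^{-(u'-u)/2-(v'-v)/2}\mu_{u'v'}.$$
For a bulk cell, this sum involves only bulk cells. Young's convolution inequality and $e_{uv}\le n_{uv}z_{uv}^2$ prove the first claim.

For the second, note that $k_v\ge n_{uv}\ge d^{24}/2$ on the bulk. Hence $z_{uv}\le L^{5/2}/\sqrt{n_{uv}}\le Cd^{-11}$ there. Let
$$Y^\circ_{uv}=\sigma\sum_i\psi_u(i)\phi_v(U_i),$$
which has mean $\mu_{uv}$. With the convention that $D=D^\circ=0$ when an index equals $d$,
$$Y_{uv}-Y^\circ_{uv}=\sqrt m\,\gamma_u\gamma_v\sum_{s,s'\in\{0,1\}}(-1)^{s+s'}\frac{(D-D^\circ)_{u+s,v+s'}}{k_{u+s}k_{v+s'}}.$$
Each coefficient is at most $2n_{u+s,v+s'}^{-1/2}$ in absolute value. Lemma 2 with $\eta=d^{-8}$, applied to at most $d^2$ cells, gives $\|Y-Y^\circ\|=O_P(d^{-3})$.

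The entries of the covariance matrix $\Sigma$ of $Y^\circ$ are
$$\mathbf 1\{(u,v)=(u',v')\}+\sigma\sum_i\psi_u\psi_{u'}A_i\int\phi_v\phi_{v'}G-\sum_i\psi_u\psi_{u'}A_i^2b_vb_{v'}.$$
Let $\theta_{uv}=\sum_i\psi_u^2|A_i|\int\phi_v^2|G|$. By (5), $\theta_{uv}\le Cz_{uv}$. By (4) and Cauchy–Schwarz, $A_i^2b_v^2\le2\int\phi_v^2|A_iG|$. A second use of Cauchy–Schwarz bounds the last two terms together by $3\sqrt{\theta_{uv}\theta_{u'v'}}$. Thus $\Sigma-I$ has Frobenius norm at most $Cd^{-9}$, and $N(\mu,\Sigma)$ and $N(\mu,I)$ are $o(1)$ apart in total variation.

Each entry of each independent summand of $Y^\circ$ is bounded by $2/\sqrt{n_{uv}}$. The centered summands therefore have norm at most $Cd^{-11}$, and the error in (F1) is at most $Cd^{1/2}d^{-11}\mathrm{tr}\,\Sigma=o(1)$.

To pass from $Y^\circ$ to $Y$, apply this approximation to the inner and outer $d^{-2}$-neighborhoods of $K$. Both are convex, and (F2) completes the proof. $\square$

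### A.2 Proof of Proposition 2

**The null case.** Each statistic in (G1) is chi-square with at most $2dL$ degrees of freedom. By Chebyshev's inequality, (G1) has probability at most $8/t^2$. By (F5), (G2) has probability at most $\sum_{s\ge1}d^{2s}d^{-9s/2}=o(1)$. The probability of (G3) is at most $CLe^{-L/2}=o(1)$.

For (G4), write $h=h(Z_{11})$. Shifting the Gaussian integral gives
$$E(h^2e^{h/4})\le Ce^{-8\omega}=CL^{-8}. \tag{7}$$
Hence $Ee^{\theta(h-\nu)}\le\exp(C\theta^2L^{-8})$ for $0\le\theta\le1/4$. Take $\theta=L^7/(\lambda\sqrt d)$ and use $\lambda^{-2}\le\sqrt d$. For fixed $I,J,w$, the probability in (G4) is at most
$$\exp\{-(L^7-CL^6)\ell/\sqrt d\}.$$
We have $\log|\mathcal W|\le CL^6\ell/\sqrt d$ and $\ell/\sqrt d\ge L^{-5}$. There are at most $d^3$ pairs $(I,J)$. So (G4) has probability at most $2d^3e^{-L^2/2}=o(1)$.

**Decomposition into blocks.** Let $V_v=\sum_{u\le v}a_u^2$. Put $t_0=0$ and let $t_1$ be the first index with $V_v>0$. Let $t_{j+1}$ be the first index with $V_v>2V_{t_j}$, or $N+1$ if there is none, in which case the construction stops. Define
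$$I_j=(t_{j-1},t_j],\quad J_j=[t_j,t_{j+1}),\quad\ell_j=|I_j|+|J_j|,\quad E_j=\|a_{I_j}\|^2\|b_{J_j}\|^2.$$
The $I_j$ are disjoint, as are the $J_j$. Since $\|a_{I_j}\|^2\ge V_{t_j}/2\ge V_v/4$ for $v\in J_j$,
$$\sum_jE_j\ge\|\mu\|^2/4,\qquad\sum_j\ell_j\le2d.$$
Discard the blocks with $E_j=0$, and define the effective sparsities
$$\kappa_j=\|a_{I_j}\|_1^2/\|a_{I_j}\|^2,\qquad\kappa_j'=\|b_{J_j}\|_1^2/\|b_{J_j}\|^2.$$

We use one elementary fact. If the $s$ largest entries of a nonnegative vector $x$ sum to $S$, then the squares of the others sum to at most $(S/s)(\|x\|_1-S)\le\|x\|_1^2/(4s)$. So when $s$ is at least the effective sparsity, the $s$ largest entries carry at least $3/4$ of $\|x\|^2$.

Divide the blocks into three classes:

- Class 1 has $\max(\kappa_j,\kappa'_j)\ge\lambda\ell_j$.
- Class 2 contains the remaining blocks with $\min(\kappa_j,\kappa_j')\ge L^5\ell_j/\sqrt d$.
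- Class 3 contains the rest.

Suppose a block outside class 1 has $E_j>100L\max(\kappa_j,\kappa_j')$. Put $s=\lceil\max(\kappa_j,\kappa_j')\rceil$. The mean of the submatrix on its $s$ leading rows and columns has operator norm at least $\frac34\sqrt{E_j}\ge5\sqrt{sL}$. Then (G2) occurs with probability $1-o(1)$. We may therefore assume that, outside class 1,
$$E_j\le100L\max(\kappa_j,\kappa_j'). \tag{8}$$
One of the three classes has $\sum E_j\ge2000\,t\rho$. We treat each possibility.

**Class 1.** For $u\in I_j$, the set $J_j$ is covered by windows of row $u$ with total size below $2\ell_j$. By Cauchy–Schwarz, this row contributes at least $a_u^2\|b_{J_j}\|_1^2/(2\ell_j)$ to the noncentrality parameter in (G1). The same holds for columns. The two noncentrality parameters thus sum to at least
$$\sum_j\frac{E_j(\kappa_j+\kappa'_j)}{2\ell_j}\ge1000\,t\lambda\rho.$$
One of them exceeds $2t\sqrt{dL}$. By Chebyshev's inequality, (G1) fails to occur with probability at most $4/t^2+o(1)$.

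**Class 2.** By (8), the entries of $\mu$ on $I_j\times J_j$ sum to
$$\sqrt{E_j\kappa_j\kappa_j'}\ge E_jL^2\sqrt{\ell_j}/(10d^{1/4}).$$
For some $s\le\log_2(4d)$, the class 2 blocks with $2^{s-1}<\ell_j\le2^s$ have $\sum E_j\ge c\,d^{3/4}/L$. They are disjoint and lie in $\{v-u<2^s\}$. The sum in (G3) therefore has mean at least $cL\sqrt{d2^s}$ and variance at most $d2^s$. So (G3) occurs with probability $1-o(1)$.

**Class 3.** Some block has $E_j\ge1000\lambda\omega\ell_j$. Write $I,J,\ell$ for its intervals and length. By symmetry assume $\kappa_j\le\kappa_j'$. Then $1\le\kappa_j<L^5\ell/\sqrt d$, so the pair $(I,J)$ appears in (G4).

Choose $w\in\mathcal W$ within distance $1/2$ of the normalized vector of the $\kappa$ largest entries of $a_I$. Then
$$\langle w,a_I\rangle\ge\tfrac78\cdot\tfrac{\sqrt3}2\|a_I\|\ge\tfrac34\|a_I\|.$$
The variables $\sum_uw_uY_{uv}=\xi_v+Z_v'$, $v\in J$, have means $\xi_v\ge0$ and independent standard normal errors. Let $J'$ index the $\lceil\kappa_j'\rceil\le2\lambda\ell$ largest means. Then $\|\xi_{J'}\|^2\ge0.4E_j\ge400\lambda\omega\ell$.

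By Markov's inequality, $\|Z'_{J'}\|\le4\sqrt{\omega|J'|}$ with probability $1-o(1)$. On that event,
$$\Big\{\sum_{v\in J'}h(\xi_v+Z_v')\Big\}^{1/2}\ge\|\xi_{J'}\|-8\sqrt{\omega|J'|}\ge8\sqrt{\lambda\omega\ell}.$$
The sum over $J\setminus J'$ is at least $\sum_{v\notin J'}h(Z_v')$. This has mean at least $|J|\nu-2\lambda\ell$. By (7), its variance is at most $C\ell L^{-8}\le CL^{-3}(\lambda\ell)^2$. With probability $1-o(1)$, the full sum is therefore at least $|J|\nu+(64\omega-3)\lambda\ell$, and (G4) occurs. $\square$

### A.3 Proof of Theorem 1

**Level.** Suppose $\Delta=0$ and fix an orientation. By (F3), condition 1 of the algorithm has probability at most $2d^2e^{-L^2/4}$. By (F4), $\mathrm{Var}\,N_j\le2M_j$, so condition 2 has probability at most $2(q+1)d^{-0.2}$. By Lemma 3 and Proposition 2, condition 3 has probability at most $8/t^2+o(1)$. The total over the four orientations is at most $\epsilon/2+o(1)$.

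**Power.** Suppose $\Delta\ge C_\epsilon\rho_m$, and take an orientation satisfying (3). We distinguish three cases.

*Case 1: some cell has $e_{uv}>L^5$.* For this cell, $nz\ge\max(L^5,L^{5/2}\sqrt n)$. Also $2k_v\ge nz\ge L^5$ by (4). Lemma 2 with $\eta=1/2$ gives, with probability $1-o(1)$,
$$D\ge nz/2-O_P(\sqrt{n+nz}).$$
So condition 1 holds with probability $1-o(1)$.

From now on, assume $e_{uv}\le L^5$ for all cells. Associate with $(u,v)$ the box
$$\{(i,x):k_u<i\le k_{u+1},\ y_v<x\le y_{v+1}\}.$$
Under the product of counting and Lebesgue measure, it has measure at most $9n_{uv}$. On it, $A_i^+G^+\le z_{uv}$. The box thus contributes at most $9e_{uv}$ to $\mathcal E$. By (4), the row $i=1$ and the strip $x\le1/m$ together contribute at most $4$.

Define the staircases
$$B_j=\{(i,x):i\le2^{d-3q},\ x\le r_j(i)/m\},$$
and let $\mathcal E'$ be the contribution of $B_q$ to $\mathcal E$. A box outside the bulk lies in $B_q$ unless $\max(u,v)\ge d-3q$. There are at most $24q^2$ such exceptions. Hence
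$$\mathcal E\le9\sum_{\rm bulk}e_{uv}+\mathcal E'+CL^7. \tag{9}$$

*Case 2: $\mathcal E'\ge d^{3/4}$.* For $j\ge1$, the set $B_j\setminus B_{j-1}$ consists of boxes with $n_{uv}\ge2^{j-2}$. On them, $\min(z_{uv},1)\le2L^{5/2}2^{-j/2}$. Let $W_j$ be the integral of $A_i^+G^+$ over $B_j$. Since $\Lambda(z)=z\min(z,1)$,
$$\mathcal E'\le2L^{5/2}\sum_{j=0}^q2^{-j/2}W_j.$$
So $W_j\ge2^{j/2}d^{0.7}$ for some $j$.

Take $\eta=2^{-q}$ and put
$$y_i^\pm=(1\pm\eta)r_j(i)/m,\qquad N^\pm=\#\{i\le2^{d-3q}:U_i\le y_i^\pm\}.$$
Each $r_j(i)$ is a power of two and at least $2^{3q}$. Summing (6) over these values shows that $N^-\le N_j\le N^+$ with probability $1-o(1)$. Moreover,
$$EN^\pm=(1\pm\eta)M_j+\sigma W^\pm,\qquad W^\pm=\sum_{i\le2^{d-3q}}A_i\Gamma(y_i^\pm).$$

Put $w_i=\int_0^{y_i^\pm}G^+$ for $i\le2^{d-3q}$ and $w_i=0$ otherwise. This sequence is nonincreasing and vanishes for $i>m/4$, and $y_i^\pm\le1/4$. Lemma 1 gives
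$$\tfrac34w_i\le\Gamma(y_i^\pm)\le w_i,\qquad\sum_iA_i^-w_i\le\tfrac14\sum_iA_i^+w_i.$$
Using also the concavity of $y\mapsto\int_0^yG^+$, we obtain
$$W^\pm\ge\tfrac12\sum_iA_i^+w_i\ge\tfrac12(1-\eta)W_j\ge W_j/4.$$

Now $\eta M_j\le2^{j/2}$ and $\mathrm{Var}\,N^\pm\le EN^\pm\le2d2^j+W^\pm$. Use $N^-$ when $\sigma=1$ and $N^+$ when $\sigma=-1$. With probability $1-o(1)$,
$$\sigma(N_j-M_j)\ge W^\pm-2^{j/2}-O_P\big(\sqrt{d2^j+W^\pm}\big).$$
So condition 2 holds with probability $1-o(1)$.

*Case 3: $\mathcal E'<d^{3/4}$.* By (3), (9) and Lemma 3, $\|\mu\|^2\ge c\Delta$. This exceeds $24000\,t\rho$ when $C_\epsilon$ is large. By Lemma 3 and Proposition 2, condition 3 fails with probability at most $4/t^2+o(1)<\epsilon$. $\square$

### A.4 Proof of Theorem 2

We use the second moment method [16]. Norms on $\{1,\dots,m\}\times[0,1]$ refer to the product of counting and Lebesgue measure. For $1\le u,v\le d/2$, let
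$$p_u(i)=2^{-u/2}\mathbf 1\{i\le2^u\},\qquad g_v(x)=2^{v/2}(\mathbf 1\{x\le2^{-v}\}-2^{-v}).$$
These functions are nonincreasing, with $\int g_v=0$ and $\|g_v\|^2\ge1/2$. They satisfy
$$\langle p_u,p_{u'}\rangle=2^{-|u-u'|/2},\qquad0\le\langle g_v,g_{v'}\rangle\le2^{-|v-v'|/2}, \tag{10}$$
$$\|p_ug_v\|_\infty\le2^{(v-u)/2},\qquad\|p_ug_v\|_1\le2\cdot2^{(u-v)/2}. \tag{11}$$

**The prior.** Fix $0<\delta\le1/200$. Let $\ell_0$ be the power of two in $[d^{0.9},2d^{0.9})$. Place as many consecutive integer *segments* of length $\ell_0$ as possible in $[d/4,d/2]$.

Each segment independently chooses $\ell$ uniformly among the powers of $8$ in $[d^{0.6},d^{0.8}]$. There are at least $cL$ choices. The segment is then tiled by *blocks* $B=[P,P+16\ell)$. For each block set
$$\kappa=\lceil\delta\ell\sqrt{L/d}\,\rceil,\qquad\kappa'=\lceil\delta\lambda\ell\rceil,\qquad\mu_B^2=\omega/\kappa\le1.$$

Inside $[P+2\ell,P+3\ell)$, fix $\kappa$ windows of $\lfloor\ell/(2\kappa)\rfloor$ consecutive integers, separated by gaps of the same length. Draw one integer uniformly from each window to form $\mathcal U_B$. Form $\mathcal V_B\subset[P,P+\ell)$ in the same way, using $\kappa'$. All draws are independent, and all gaps have length at least $d^{1/5}$. Within a block, $\ell<u-v<3\ell$.

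Define
$$1-\pi_{0i}=\sum_B\mu_B2^{-P_B/4}\sum_{u\in\mathcal U_B}p_u(i),\qquad f_1=1+\sum_B2^{P_B/4}\sum_{v\in\mathcal V_B}g_v.$$
Then $1-\pi_{01}\le d2^{-d/8}$ and $f_1\ge1-d2^{-d/16}$. So these parameters belong to model (1).

**Removing interactions between blocks.** Expand $f^i-1=(1-\pi_{0i})(f_1-1)$ as $\zeta_i+\zeta_i^{(1)}+\zeta_i^{(2)}$, where
$$\zeta=\sum_B\mu_B\sum_{u\in\mathcal U_B,\ v\in\mathcal V_B}p_ug_v.$$
The part $\zeta^{(1)}$ collects the terms with $u\in\mathcal U_B$, $v\in\mathcal V_{B'}$ and $P_B>P_{B'}$. The part $\zeta^{(2)}$ collects those with $P_B<P_{B'}$. There are at most $d^2$ terms in all.

Each term of $\zeta^{(1)}$ has $L^2$ norm at most $2^{-(P_B-P_{B'})/4}\le2^{-4\ell_{B'}}$. By (11), each term of $\zeta^{(2)}$ has $L^1$ norm at most
$$2\cdot2^{(P_{B'}-P_B)/4}\,2^{(P_B+3\ell_B-P_{B'})/2}\le2^{1-2\ell_B}.$$
Also $\|\zeta\|_\infty=o(1)$ by (11), so each $1+\zeta_i$ is a density bounded below by $1/2$. Using $\Lambda(x+y)\le4x^2+2y$ for $x,y\ge0$, we get, uniformly over the prior,
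$$\sum_iH^2(f^i,1+\zeta_i)\le4\|\zeta^{(1)}\|^2+2\|\zeta^{(2)}\|_1=o(1). \tag{12}$$
The corresponding product laws are therefore $o(1)$ apart in total variation.

**Separation.** All inner products in (10) are nonnegative, and $\sum_B\ell_B\ge d/100$. Hence
$$\|\zeta\|^2\ge\tfrac12\sum_B\mu_B^2\kappa\kappa'\ge\tfrac12\delta\lambda\omega\sum_B\ell_B\ge\delta\rho/200.$$
Since $\sum_iH^2(1+\zeta_i,1)\ge\|\zeta\|^2/10$, (12) gives $\Delta_0\ge c\delta\rho$.

Furthermore, $f^i\equiv1$ for $i>\sqrt m$, so $mH^2(\bar f,1)\le2\Delta$. Consequently,
$$\Delta_0\le2\Delta+2mH^2(\bar f,1)\le6\Delta. \tag{13}$$
Every draw from the prior thus has $\Delta\ge c\delta\rho$.

**The second moment.** Let $\zeta'$ be an independent copy of $\zeta$. The chi-square divergence from $P_0$ of the mixture of the laws $\prod_i(1+\zeta_i)$ equals
$$E\prod_i\Big(1+\int\zeta_i\zeta_i'\Big)-1\le Ee^{\langle\zeta,\zeta'\rangle}-1. \tag{14}$$

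Expand the inner product using (10). Two terms from blocks with different $\ell$ have values of $u-v$ differing by at least $d^{0.6}$. Two terms from different blocks with the same $\ell$, or from different windows of one block, have $|u-u'|+|v-v'|\ge d^{1/5}$. These pairs contribute at most $d^42^{-d^{1/5}/2}$ in total. Therefore
$$\langle\zeta,\zeta'\rangle\le o(1)+\sum_{\text{common }B}\mu_B^2X_BX_B',$$
where
$$X_B=\sum_{s\le\kappa}2^{-|u_s-u_s'|/2},\qquad X_B'=\sum_{s\le\kappa'}2^{-|v_s-v_s'|/2}.$$
Here $u_s,u_s'$ are the two draws from the $s$th window, and likewise $v_s,v_s'$. The common blocks are those in segments where both copies chose the same $\ell$.

Fix a common block. The summands of $X_B$ and $X_B'$ are independent and lie in $[0,1]$. Their means are at most $24\kappa/\ell$ and $24\kappa'/\ell$, respectively. The function $\exp(\mu_B^2X_BX_B')$ is convex and increasing in each summand. We may thus bound its expectation by replacing $X_B,X'_B$ with independent variables
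$$X\sim\mathrm{Bin}(\kappa,24\kappa/\ell),\qquad X'\sim\mathrm{Bin}(\kappa',24\kappa'/\ell).$$

Since $\lambda^2\omega=\sqrt{L/d}$, we have $\kappa'^2/\ell\le4\delta\kappa/\omega$. Integrating out $X'$ gives
$$Ee^{\mu_B^2X_BX_B'}\le Ee^{\Psi(X)},\qquad\Psi(j)=\frac{96\delta\kappa}{\omega}\big(e^{\omega j/\kappa}-1\big).$$
For $j\le\kappa/\omega$, we have $\Psi(j)\le192\delta j\le j$. For all $j\le\kappa$, convexity gives $\Psi(j)\le96\delta jL/\omega\le jL/20$. Also $P(X=j)\le\beta^j$, where
$$\beta=24\kappa^2/\ell\le96\delta^2\ell L/d\le d^{-0.1}.$$
Because $\kappa/\omega\ge d^{0.09}$,
$$Ee^{\Psi(X)}\le1+\sum_{j\ge1}(e\beta)^j+\sum_{j>\kappa/\omega}d^{-j/20}\le1+C\delta^2\ell L/d.$$

A segment in which both copies choose $\ell$ contains $\ell_0/(16\ell)$ blocks. Conditionally on that choice, it contributes a factor of at most $1+C\delta^2L\ell_0/d$. The two choices coincide with probability at most $C/L$. So each segment contributes at most $1+C\delta^2\ell_0/d$. There are at most $d/\ell_0$ independent segments, and hence
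$$Ee^{\langle\zeta,\zeta'\rangle}\le e^{C\delta^2+o(1)}.$$
By (12) and (14), the mixture of our alternatives is within total variation distance $\epsilon$ of $P_0$ once $\delta$ is small enough. Together with the separation bound, this proves the theorem. $\square$

### A.5 Proofs of Propositions 1 and 3

*Proposition 1.* We have $\mathrm{ER}=\sum_i\int_0^{c_i}f^i$ and $\widetilde{\mathrm{ER}}=\sum_i\int_0^{c_i}\bar f$. The first claim is the triangle inequality in $L^2$.

Similarly, $\mathrm{EFP}=\sum_i\pi_{0i}c_i$ and $\widetilde{\mathrm{EFP}}=\sum_i\bar\pi c_i$. Their square roots differ by at most $\{\sum_i(\sqrt{\pi_{0i}}-\sqrt{\bar\pi})^2\}^{1/2}$. On $[a_0,1]$ we have $f^i=\pi_{0i}$ and $\bar f=\bar\pi$, so this is at most $\sqrt{2\Delta/(1-a_0)}$. $\square$

*Proposition 3.* Fix a small $\delta>0$. In the square $[0.4d,0.5d]\times[0.2d,0.3d]$, place $S=\lfloor\sqrt{\delta d}\rfloor^2$ square windows of side $b\asymp\sqrt{d/\delta}$, separated by gaps of length $b$. Draw $(u_s,v_s)$ independently and uniformly from the $s$th window. Let $\zeta=\sum_sp_{u_s}g_{v_s}$ and $f^i=1+\zeta_i$.

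By (11), $\|\zeta\|_\infty=o(1)$. Each $f^i$ is nonincreasing, $\pi_{0i}:=f^i(1)$ is nondecreasing in $i$, and $\int_0^xf^i$ is nonincreasing in $i$. So these densities belong to the larger model. As in (13), $\Delta\ge c\|\zeta\|^2\ge c\delta d$.

By (10), $\langle\zeta,\zeta'\rangle$ is at most $o(1)$ plus a sum of $S$ independent variables in $[0,1]$, each with mean at most $36/b^2$. Hence
$$Ee^{\langle\zeta,\zeta'\rangle}\le e^{CS/b^2+o(1)}\le e^{C\delta^2+o(1)},$$
and (14) completes the proof. $\square$

## References

[1] E. Arias-Castro, R. Huang and N. Verzelen. Detection of sparse positive dependence. *Electron. J. Stat.* 14, 2020.

[2] K. Ball. The reverse isoperimetric problem for Gaussian measure. *Discrete Comput. Geom.* 10, 1993.

[3] Y. Benjamini and Y. Hochberg. Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Stat. Soc. B* 57, 1995.

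[4] V. Bentkus. A Lyapunov-type bound in $\mathbb R^d$. *Theory Probab. Appl.* 49, 2005.

[5] T. B. Berrett, I. Kontoyiannis and R. J. Samworth. Optimal rates for independence testing via $U$-statistic permutation tests. *Ann. Statist.* 49, 2021.

[6] C. Butucea and Y. I. Ingster. Detection of a sparse submatrix of a high-dimensional noisy matrix. *Bernoulli* 19, 2013.

[7] H. Cao, J. Chen and X. Zhang. Optimal false discovery rate control for large scale multiple testing with auxiliary information. *Ann. Statist.* 50, 2022. arXiv:2103.15311.

[8] J. Chhor and P. Knight. Optimal community detection in dense bipartite graphs. arXiv:2505.18372, 2025.

[9] O. Collier, L. Comminges and A. B. Tsybakov. Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* 45, 2017.

[10] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1, 2001.

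[11] N. Deb, S. Saha, A. Guntuboyina and B. Sen. Two-component mixture model in the presence of covariates. *J. Amer. Statist. Assoc.* 117, 2022.

[12] W. Hoeffding. A combinatorial central limit theorem. *Ann. Math. Statist.* 22, 1951.

[13] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

[14] J. Huang et al. Leveraging biological and statistical covariates improves the detection power in epigenome-wide association testing. *Genome Biology* 21, 2020.

[15] N. Ignatiadis and W. Huber. Covariate powered cross-weighted multiple testing. *J. R. Stat. Soc. B* 83, 2021.

[16] Y. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, 2003.

[17] P. Knight and J. Chhor. Minimax optimal submatrix detection: sharp non-asymptotic rates. arXiv:2605.09569, 2026.

[18] L. Lei and W. Fithian. AdaPT: an interactive procedure for multiple testing with side information. *J. R. Stat. Soc. B* 80, 2018.

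[19] A. Li and R. F. Barber. Multiple testing with the structure-adaptive Benjamini–Hochberg algorithm. *J. R. Stat. Soc. B* 81, 2019.

[20] Y. Wei, M. J. Wainwright and A. Guntuboyina. The geometry of hypothesis testing over convex cones: generalized likelihood ratio tests and minimax radii. *Ann. Statist.* 47, 2019.

[21] S. D. Zhao, T. T. Cai and H. Li. Optimal detection of weak positive latent dependence between two sequences of multiple tests. *J. Multivariate Anal.* 160, 2017.
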